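# A Fourth-Root Law for Input-Dependent Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Input-dependent randomized smoothing lets the noise vary with the input. Súkeník, Kuvshinov and Günnemann proved that Gaussian noise of varying scale is subject to a square-root curse of dimensionality, and left open whether input dependence can bring a substantial gain. We show that it brings a polynomial gain, and we determine the exponent.

Suppose a classifier reads $m$ features of an input in $\mathbb R^N$, each 1-Lipschitz, and tolerates noise of size $\eta$ in each. In the worst case, every method certified by the usual Gaussian formula is limited to $\ell_2$ radii of order $\eta/\sqrt{\min(m,N)}$. Gaussian noise whose covariance follows the Jacobian of the features certifies order $\eta/m^{1/4}$, and no noise distribution does better. Up to logarithms, $m$ can be replaced by $\min(m,N)$.

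We deduce the true curse of dimensionality over all noise distributions. The admissible relative change of the noise scale across a certified ball is dimension-free for a single scale, of order $N^{-1/4}$ for one scale per pixel, and of order $N^{-1/2}$ for a full covariance matrix.

## 1 Introduction

A small perturbation of the input can change the prediction of a neural network. *Randomized smoothing* (RS) defends against this with a proof: it classifies many noisy copies of the input and takes a vote (Lecuyer et al., 2019; Cohen et al., 2019). If class $A$ has probability $p_A$ under $\mathcal N(x,\sigma^2I)$, the vote does not change within distance $\sigma\Phi^{-1}(p_A)$.

The noise has a price. It destroys information, and it displaces curved decision boundaries, an effect known as shrinking (Mohapatra et al., 2020). *Input-dependent* RS (IDRS) tries to lower this price by choosing a scale for each input (Alfarra et al., 2022), or for each pixel of each input (Eiras et al., 2022).

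Súkeník et al. (2022) showed that the usual certificate is then invalid, and they derived a valid one. They also found a curse of dimensionality. If $\log\sigma$ changes at rate $r$, certifying radius $R$ under $\mathcal N(x,\sigma(x)^2I)$ requires
$$rR\lesssim\sqrt{-\log(1-p_A)/N}.$$
They judged the potential of IDRS to be limited, and suggested looking for a metric that reflects the content of images.

Two questions remain. Can input dependence improve the trade-off between noise and radius by more than a constant? And how much of the curse survives when every noise distribution is allowed?

Both lead to the following problem. Describe the content of $x$ by $m$ features, each 1-Lipschitz. We want to certify radius $R$ while disturbing the features as little as possible. There are two standard places to add noise.

- Noise of scale $R$ on the input can move a nonlinear feature by $R\sqrt N$. This happens to $\|x\|$ at the origin.
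- Noise on the features must hide a shift of length up to $R\sqrt m$, so it needs scale $R\sqrt m$.

There is a better option. We add only the *first-order effect* of input noise to the features. This moves each feature by about $R$, and it hides the first-order effect of an attack. What remains of the attack is of second order, and independent noise of scale $Rm^{1/4}$ hides that.

We make four contributions. First, we prove an explicit certificate for this scheme, and show that the scheme improves polynomially on constant, denoised and adaptive Gaussian smoothing. Second, and centrally, we prove that its radius is optimal among all schemes up to an absolute constant. Third, we obtain the exponent $1/4$ in terms of the input dimension, with only a polylogarithmic dependence on the number of features. Finally, we determine the curse of dimensionality for scalar, diagonal and full covariances. All proofs are in Appendix A.

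## 2 IDRS and the Fourth-Root Law

We write $\|\cdot\|$ for the Euclidean norm and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive absolute constants, which may change between occurrences. Subscripts indicate further dependence.

A *scheme* is any family $(Q_x)_{x\in\mathbb R^N}$ of probability measures on a Euclidean space. For a base classifier $f$ on that space, the smoothed classifier is $g(x)=\arg\max_AQ_x(f=A)$. For $n\ge16$, the scheme *certifies radius $R$ at level $n$* if, for all Borel sets $E$ and all $\|x_1-x_0\|\le R$,
$$Q_{x_0}(E)\ge1-\tfrac1n\quad\Longrightarrow\quad Q_{x_1}(E)>\tfrac12.\tag{1}$$
This is the Neyman–Pearson guarantee for $p_A\ge1-1/n$, valid for every base classifier. The parameter $n$ plays the role of the Monte Carlo sample size.

A *feature map* is a map $F:\mathbb R^N\to\mathbb R^m$ each of whose coordinates is 1-Lipschitz. Examples are distances to $m$ sets, outputs of $m$ Lipschitz networks, and normalized logarithms of $m$ noise scales. A scheme on $\mathbb R^m$ has *noise level $\eta$* for $F$ if
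$$\mathbb E_{Z\sim Q_x}\big(Z_i-F_i(x)\big)^2\le\eta^2\qquad\text{for all }x\text{ and }i.$$

We first record the limit of the existing Gaussian methods.

**Proposition 2.1 (square-root barrier).** *Let $d=\min(m,N)\ge C$ and $\eta>0$. There is a feature map with the following property. If a scheme has noise level $\eta$, and the radius $\sigma\Phi^{-1}(p_A)$ is valid for it for every base classifier and every $p_A$, then $\sigma\le C\eta/\sqrt d$.*

This covers Gaussian input noise followed by any denoiser, Gaussian noise added after any Lipschitz map, and adaptive compositions of such steps. At level $n$, their certificates are at most $C\eta(\log n/d)^{1/2}$. Our main theorem halves the exponent.

**Theorem 2.2 (fourth-root law).** *Let $16\le n\le e^{cm}$ and $\eta>0$.*

1. *For every $N$ and every feature map, some Gaussian scheme with input-dependent covariance has noise level $\eta$ and certifies, at level $n$, the radius*
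$$R=\frac\eta4\Big(\frac{\log n}{m}\Big)^{1/4}.$$
2. *For some $N$ and some feature map, no scheme of noise level $\eta$ certifies radius $C\eta(\log n/m)^{1/4}$ at level $n$.*

The second part assumes nothing about the shape of the noise or how it is computed. Its example has very high dimension, however, and in practice there may be more features than pixels. The next theorem treats both points.

**Theorem 2.3 (dependence on the dimension).** *Let $d=\min(m,N)$ and $\eta>0$.*

1. *For every feature map and every $\ell\ge\log(3mN)$, some scheme of noise level $\eta$ certifies radius $c\eta N^{-1/4}\ell^{-2}$ at every level $n\ge16$. With probability at least $1-e^{-\ell}$, all $m$ errors are at most $\eta$.*
2. *If $16\le n\le e^{cd}$, there is a feature map on $\mathbb R^N$ for which no scheme of noise level $\eta$ certifies radius $C\eta\,d^{-1/4}\sqrt{\log n}$ at level $n$.*

What does this mean for a classifier? Suppose $f$ is constant on the cube of half-width $\gamma$ around $F(x)$. The errors in Theorem 2.2 are Gaussian, so they stay in this cube with probability $1-1/n$ once $\eta\le\gamma/(1+\sqrt{2\log(2mn)})$. In Theorem 2.3 we can take $\eta=\gamma$ and $\ell=\log(3mNn)$.

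Hence, up to logarithms, the smoothed classifier keeps the label of $x$ within radius $\gamma\min(m,N)^{-1/4}$. The scheme does not depend on $f$, and its soundness needs no assumption on $f$.

## 3 How to Smooth Along the Tangent Space

The construction needs features with Lipschitz gradients. A classical regularization provides them with no dependence on the dimension.

**Lemma 3.1 (Lasry and Lions, 1986; see also Attouch and Azé, 1993).** *Let $F_i$ be 1-Lipschitz, let $\tau>0$, and put*
$$H_i(x)=\sup_z\inf_y\Big[F_i(y)+\frac{\|y-z\|^2}{4\tau}-\frac{\|z-x\|^2}{2\tau}\Big].$$
*Then $F_i-\tau\le H_i\le F_i$. The function $H_i$ is differentiable, $\|\nabla H_i\|\le1$, and $\nabla H_i$ is $(1/\tau)$-Lipschitz.*

Let $J(x)$ be the Jacobian of $H=(H_1,\dots,H_m)$. Let $G\in\mathbb R^N$ and $W\in\mathbb R^m$ be independent standard Gaussian vectors. For $a,b>0$, *tangent smoothing* outputs
$$Z=H(x)+aJ(x)G+bW.\tag{2}$$
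Thus $Q_x=\mathcal N\big(H(x),\,a^2J(x)J(x)^\top+b^2I\big)$. With $H$ from Lemma 3.1, the noise level for $F$ is at most $\sqrt{\tau^2+a^2+b^2}$.

**Theorem 3.2 (certificate).** *Suppose each $\nabla H_i$ is $\beta$-Lipschitz and $\|x_1-x_0\|\le R$. Let $k\le m$ count the indices $i$ for which $H_i$ or $\nabla H_i$ is nonzero at $x_0$ or at $x_1$. Then*
$$\mathrm{KL}(Q_{x_1}\,\|\,Q_{x_0})\le\frac{R^2}{2a^2}+\frac{k\beta^2R^2(a^2+R^2/4)}{2b^2}.\tag{3}$$
*Moreover, for every Borel set $E$ and every $\alpha\in(0,1)$,*
$$Q_{x_1}(E)\ge\Phi\big(\Phi^{-1}(Q_{x_0}(E))-\Delta\big)-\alpha,\tag{4}$$
*where*
$$\Delta^2=\frac{R^2}{a^2}+\frac{k\beta^2R^2}{b^2}\Big(\frac R2+a+a\sqrt{2\log(1/\alpha)}\Big)^2.$$

The exponent can be read off (3). With $a=R$, $b\approx\eta$ and $\beta\approx1/\eta$, the second term is of order $m(R/\eta)^4$.

Certification proceeds as usual. We sample (2), compute a lower confidence bound $\underline{p_A}$, and fix $\alpha<1/2$. Taking $k=m$, we may report any $R$ with
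$$\Delta<\Phi^{-1}(\underline{p_A})-\Phi^{-1}(1/2+\alpha).$$
If the features already have Lipschitz gradients, we take $H=F$. Each sample then costs one Jacobian–vector product, and the noisy features are unbiased.

## 4 The Design of $\sigma(x)$ and the Remaining Curse

We now return to noise on the input. A field of positive definite matrices $\Sigma(x)$ is *$r$-semi-elastic* if $\Sigma(x_1)\preceq e^{2r\|x_1-x_0\|}\Sigma(x_0)$ for all $x_0,x_1$. It *has $m$ scales* if it is diagonal and each diagonal entry is one of $m$ functions $\sigma_1^2,\dots,\sigma_m^2$. Súkeník et al. study $m=1$, while $m=N$ gives one scale per pixel.

The functions $r^{-1}\log\sigma_i$ form a feature map. We apply tangent smoothing to it, set $\tilde\sigma_i=e^{rZ_i}$, and form the corresponding matrix $\tilde\Sigma$. With a fresh standard Gaussian vector $G'$, the output is
$$Y=x+\tilde\Sigma^{1/2}G'.\tag{5}$$
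This nearly restores the certificate one would get by treating the covariance as constant.

**Theorem 4.1.** *Let $\Sigma$ be $r$-semi-elastic with $m$ scales, and let $\varepsilon\in(0,1)$. The parameters of (5) can be chosen so that $\mathbb E\log^2(\tilde\sigma_i/\sigma_i(x))\le\varepsilon^2$ and, whenever $r\|\delta\|\le c_\varepsilon m^{-1/4}$,*
$$Q_{x+\delta}(E)\ge\Phi\Big(\Phi^{-1}(Q_x(E))-(1+\varepsilon)\|\Sigma(x)^{-1/2}\delta\|\Big)-\varepsilon$$
*for every $x$ and every Borel set $E$.*

Could another distribution tolerate faster variation? To ask this, we need a distribution-free meaning for noise of a prescribed size. A scheme on $\mathbb R^N$ *follows $\Sigma$ with slack $\Lambda\ge1$* if, for every $x$ and every $v\ne0$,
$$\mathbb P_{Y\sim Q_x}\Big(\Lambda^{-1}\le\frac{|\langle v,Y-x\rangle|}{\sqrt{v^\top\Sigma(x)v}}\le\Lambda\Big)\ge1-10^{-4}.\tag{6}$$
This allows mixtures, heavy tails, dependent coordinates, and shapes that change with $x$.

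**Theorem 4.2 (the curse for arbitrary noise).** *Let $r,R>0$ and $m\le N$, and consider $r$-semi-elastic fields with $\Sigma(x)\succeq R^2I$.*

1. *Suppose that $\Sigma$ has $m$ scales and $rR\le cm^{-1/4}$, or that $\Sigma$ is arbitrary and $rR\le N^{-1/2}/4$. Then some scheme follows $\Sigma$ with slack $C$ and certifies $R$ at every level $n\ge16$.*
2. *If $16\le n\le e^{cm}$ and $rR\ge C_\Lambda m^{-1/4}\sqrt{\log n}$, there is a field with $m$ scales such that no scheme following it with slack $\Lambda$ certifies $R$ at level $n$.*
3. *If $16\le n\le e^{cN}$ and $rR\ge C_\Lambda N^{-1/2}\sqrt{\log n}$, the same conclusion holds for some general field.*

Table 1 summarizes the result.

| Covariance field | Noise $\mathcal N(x,\Sigma(x))$ | Best possible noise |
|---|---|---|
| One scale | $N^{-1/2}$ | dimension-free |
| One scale per pixel | $N^{-1/2}$ | $N^{-1/4}$ |
| Full matrix | $N^{-1/2}$ | $N^{-1/2}$ |

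*Table 1. Order of the largest admissible $rR$, at fixed level and slack. The restriction in the middle column is the curse of Súkeník et al.*

## 5 Related Work

Noise in a hidden layer goes back to Lecuyer et al. (2019), who calibrate it to the layer's global sensitivity. Square-root barriers for RS were proved by Yang et al. (2020), Blum et al. (2020) and Kumar et al. (2020). Naor (2021) obtained the order $\sqrt m$ for the closely related problem of randomly partitioning $\ell_\infty^m$. These results apply to an attacker who moves the features freely. They do not conflict with ours, since our attacker moves the features only through a Euclidean input.

Several works avoid the curse of Súkeník et al. (2022) by changing the procedure. Alfarra et al. (2022) and Eiras et al. (2022) store earlier certificates. Jeong and Shin (2023) cascade models with fixed scales. Sun et al. (2026) select a scale from a discrete set and certify that the selection is locally constant. Lyu et al. (2024) compose Gaussian steps adaptively under a fixed budget. Their $\ell_2$ guarantee, like that of denoised smoothing (Salman et al., 2020), falls under Proposition 2.1.

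Hiding a data-dependent scale behind heavy-tailed or randomly scaled noise is familiar from differential privacy (Nissim et al., 2007; Bun and Steinke, 2019). The case $m=1$ of Theorem 4.1 is an instance of that idea. Applied to each scale separately, it gives $m^{-1/2}$. To our knowledge, the exponent $1/4$ and its optimality are new.

The proofs use several further ideas from that literature.

- Proposition 2.1 is a packing argument in the style of Hardt and Talwar (2010).
- The scheme of Theorem 2.3 combines tangent smoothing with the reweighting of Clarkson (1995) and the boosting for queries of Dwork et al. (2010).
- The other impossibility proofs draw on reconstruction attacks (Dinur and Nissim, 2003; Dwork and Yekhanin, 2008) and on fingerprinting (Bun et al., 2014).

## 6 Conclusions

Input dependence can improve randomized smoothing by a polynomial factor. For Lipschitz features it lowers the worst-case price from a square root to a fourth root, and this is optimal. The same law governs how quickly per-pixel scales may vary.

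The results have limits. They are worst-case statements, the constants are not optimized, and we report no experiments. Soundness requires proven Lipschitz bounds on the features. Tangent smoothing is efficient for smooth features, but neither Lemma 3.1 nor the scheme of Theorem 2.3 is efficient in general. It remains open to close the logarithmic gap in Theorem 2.3, and to decide whether bounds on higher derivatives permit a smaller exponent.

## A Proofs

We write $\operatorname{clip}$ for the coordinatewise projection onto $[-1,1]$. We use three standard facts.

**(F1)** If $\mathrm{KL}(Q_{x_1}\|Q_{x_0})<\frac14\log n$, then (1) holds for this pair. Indeed, if $E$ violates (1), data processing gives $\mathrm{KL}\ge\frac12\log n-\log2\ge\frac14\log n$.

**(F2)** (Gaussian composition; Dong et al., 2022.) Let $\xi_1,\dots,\xi_q$ be independent standard Gaussian vectors. Let $u_j$ be a function of $\xi_1,\dots,\xi_{j-1}$ with $\|u_j\|\le\Delta_j$. Then
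$$\mathbb P\big((\xi_j+u_j)_j\in E\big)\ge\Phi\Big(\Phi^{-1}\big(\mathbb P((\xi_j)_j\in E)\big)-\big(\textstyle\sum_j\Delta_j^2\big)^{1/2}\Big).$$

**(F3)** A real Lipschitz function on a subset of $\mathbb R^N$ extends to $\mathbb R^N$ with the same constant. Also, replacing $F$ by $\lambda F(\cdot/\lambda)$ multiplies both $R$ and $\eta$ by $\lambda$. So a counterexample may be built on a finite set and for one value of $\eta$.

### A.1 Why Does Tangent Smoothing Work?

**Proof of Theorem 3.2.** Put $\delta=x_1-x_0$ and $\Psi(g,w)=H(x_0)+aJ(x_0)g+bw$. The output at $x_0$ is $\Psi(G,W)$. The output at $x_1$ is
$$\Psi\big(G+\delta/a,\;W+u/b\big),\qquad u=e+aMG,\tag{7}$$
where
$$e=H(x_1)-H(x_0)-J(x_0)\delta,\qquad M=J(x_1)-J(x_0).$$

At most $k$ entries of $e$ and $k$ rows of $M$ are nonzero. Each entry of $e$ has absolute value at most $\beta R^2/2$, and each row of $M$ has norm at most $\beta R$. Therefore
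$$\mathbb E\|u\|^2=\|e\|^2+a^2\|M\|_F^2\le k\beta^2R^2(R^2/4+a^2).$$

By the chain rule, the law of $(G+\delta/a,W+u/b)$ has divergence $\|\delta\|^2/(2a^2)+\mathbb E\|u\|^2/(2b^2)$ from the standard Gaussian law. Data processing gives (3).

By Gaussian concentration, $\|MG\|\le\|M\|_F(1+\sqrt{2\log(1/\alpha)})$ outside an event of probability at most $\alpha$ that depends only on $G$. Replace $u$ by zero on that event. This changes every probability by at most $\alpha$, and (F2) then gives (4). ∎

**Proof of Theorem 2.2, part 1.** Take $\tau=b=\eta/2$ and $a=R$. Since $\log n\le m$, we have $R\le\eta/4$, so the noise level is at most $\eta$. With $\beta=2/\eta$, inequality (3) gives
$$\mathrm{KL}\le\frac12+10m\Big(\frac R\eta\Big)^4=\frac12+\frac{10}{256}\log n<\frac14\log n,$$
because $n\ge16$. Apply (F1). ∎

**Proof of Theorem 4.1.** Regularize the features $r^{-1}\log\sigma_i$ and use (2), with
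$$\eta=c\varepsilon^2,\quad\tau=b=\frac{\eta}{2r},\quad R=\frac{c_\varepsilon}{rm^{1/4}},\quad a=\frac R\varepsilon,\quad\alpha=\frac\varepsilon{10}.$$
The first term of $\Delta^2$ equals $\varepsilon^2$. The second is at most $c_\varepsilon^4$ times a function of $\varepsilon$ alone. For small $c_\varepsilon$ we therefore have $\Delta^2\le2\varepsilon^2$, $a\le\tau$ and $rR\le\eta$. In particular, at input $x$ the variable $\log(\tilde\sigma_i/\sigma_i(x))$ is Gaussian with second moment at most $\eta^2\le\varepsilon^2$.

The output at $x$ is a function of $(G,W,G')$. By (7), the output at $x+\delta$ is the same function of
$$\big(G+\delta/a,\;W+u/b,\;G'+\tilde\Sigma^{-1/2}\delta\big),$$
where $\tilde\Sigma$ is the matrix drawn at $x+\delta$.

For this draw, $\log(\tilde\sigma_i/\sigma_i(x))$ is Gaussian with second moment at most $4\eta^2$. Hence $\mathbb E|\sigma_i(x)^2/\tilde\sigma_i^2-1|\le C\eta$. Markov's inequality gives
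$$\|\tilde\Sigma^{-1/2}\delta\|^2\le(1+\varepsilon)\|\Sigma(x)^{-1/2}\delta\|^2$$
except with probability $C\eta/\varepsilon\le\varepsilon/10$.

Set the second and third shifts to zero on their exceptional events, and apply (F2):
$$Q_{x+\delta}(E)\ge\Phi\Big(\Phi^{-1}(Q_x(E))-(1+\varepsilon)\|\Sigma(x)^{-1/2}\delta\|-\sqrt2\,\varepsilon\Big)-\frac\varepsilon5.$$
The claim follows because $\Phi$ is $0.4$-Lipschitz. ∎

### A.2 How to Handle Many Features

**Proof of Theorem 2.3, part 1.** By scaling, assume $\eta=5$. The scheme finds $T$ points such that every feature is approximately correct at most of them.

*Parameters.* Let $T$ be the least odd integer above $6\log_2m$, so $T\le C\ell$. Let $\alpha=e^{-C_0\ell}$ for a large absolute constant $C_0$, and put
$$D=\sqrt N+\sqrt{2\log(1/\alpha)},\qquad R=cN^{-1/4}\ell^{-2}.$$

To *release* a list of at most $m$ 1-Lipschitz functions means to apply Lemma 3.1 and then (2), with fresh noise and
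$$\tau=\frac1{8T},\qquad b=\frac1{C_1T\sqrt\ell},\qquad a=2\sqrt T\,R.$$
Choose $C_1$ large and then $c$ small. Then $a\le b$ and $TR\le1$. Except with probability $\alpha$, all values in a release are within $1/(4T)$ of the truth.

*The scheme.* First draw $y_0=x+G_0$, with $G_0$ standard Gaussian. Let $V$ be the translate by $y_0$ of a fixed ordered 1-net of the ball of radius $D$, with $|V|\le(3D)^N$. Put $\kappa=4\log(|V|/\alpha)\le CN\ell$.

In round $j=1,\dots,T$, define
$$K_j=m(5/4)^{j-1},\qquad e_i(x)=\sum_{1\le l<j}\min\Big\{1,\big(|F_i(x)-F_i(y_l)|-3\big)_+\Big\},\qquad w_i=2^{e_i(x)}.$$
The round has three steps.

1. Draw independent uniform variables $U_i\in(0,1)$. Release the 1-Lipschitz functions
$$S_i(x)=\tfrac1T\big(1+e_i(x)-\log_2(U_iK_j/\kappa)\big)_+.$$
Let $I_j$ contain the indices whose released value exceeds $1/(2T)$.
2. Release $(F_i)_{i\in I_j}$, obtaining values $\hat F_i$.
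3. Let $y_j$ be the first point of $V$ with $|F_i(y_j)-\hat F_i|\le2$ for all $i\in I_j$. If none exists, take the first point of $V$.

The output $Z_i$ is the median of $F_i(y_1),\dots,F_i(y_T)$.

*Accuracy.* Call an index $i$ *sampled* if $U_i\le\kappa w_i/K_j$, and *bad for $y$* if $|F_i(y)-F_i(x)|>3$.

Condition on the past, and fix $y\in V$ whose bad indices have total weight at least $K_j/4$. The probability that none of them is sampled is at most $e^{-\kappa/4}=\alpha/|V|$. Hence, outside a failure event of probability $\pi\le(3T+1)\alpha$, all of the following hold:

- $\|G_0\|\le D$;
- all releases are accurate;
- in every round, every such $y$ has a sampled bad index.

Assume no failure. A sampled index has $S_i(x)\ge1/T$, so it lies in $I_j$. Some point of $V$ is within distance 1 of $x$, so step 3 finds a consistent point. No index of $I_j$ is bad for that point.

The indices bad for $y_j$ therefore have weight below $K_j/4$. Only their weights increase, and each at most doubles. By induction, $\sum_iw_i\le K_j$ at the start of each round, and $\sum_iw_i\le K_{T+1}$ at the end. The final values thus satisfy
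$$e_i(x)\le\log_2m+T\log_2(5/4)<T/2.$$
So $|Z_i-F_i(x)|<4$ for every $i$.

In all cases the error is at most $D+\|G_0\|$. By Cauchy–Schwarz, its second moment is at most $16+CD^2\sqrt\pi$. For large $C_0$ this is below 25, and also $\pi\le e^{-\ell}$ and $2m\pi\le1$.

*Certificate.* Let $\|x'-x\|\le R$. We bound the divergence of the whole transcript at $x$, including the variables $U_i$, from the transcript at $x'$. In the chain rule, expectations are taken under $x$.

Since $S_i\ge0$, its regularization lies between $0$ and $S_i$. (For the lower bound, take $z=x$ in Lemma 3.1.) So the regularization and its gradient vanish wherever $S_i$ does.

An index therefore counts towards $k$ in step 1 only if $S_i(x)>0$ or $S_i(x')>0$. As $TR\le1$, this forces $U_i<4\kappa w_i/K_j$. Hence $\mathbb Ek\le4\kappa+m\pi\le5\kappa$.

If step 1 is accurate, every $i\in I_j$ has $S_i(x)>0$. So $\mathbb Ek\le2\kappa+2m\pi\le5\kappa$ in step 2 as well.

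By (3), the total divergence is at most
$$\frac{R^2}2+2T\Big(\frac{R^2}{2a^2}+\frac{5\kappa R^2(a^2+R^2/4)}{2\tau^2b^2}\Big)\le\frac{R^2}2+\frac14+C\kappa T^6\ell R^4.$$
The last term is at most $CN\ell^8R^4$. For small $c$ the sum is below $1/2$. Data processing and (F1) finish the proof. ∎

### A.3 Why Can No Scheme Do Better?

**Proof of Proposition 2.1.** A greedy choice gives at least $e^{d/8}$ vectors $s\in\{\pm1\}^d$ at pairwise Hamming distance at least $d/4$. The points $x_s=20\eta s/\sqrt d$ have norm $20\eta$ and pairwise distance at least $20\eta$. So $F_i(x_s)=10\eta s_i$, for $i\le d$, defines 1-Lipschitz features. Set any other features to zero and ignore them.

The balls $B_s$ of radius $2\eta\sqrt d$ around the points $F(x_s)$ are disjoint. By Markov's inequality, $Q_{x_s}(B_s)\ge3/4$. Validity of the radius at the origin, applied to the complement of $B_s$, forces $Q_0(B_s)\ge\Phi(-20\eta/\sigma)$. Summing over $s$ gives $\Phi(-20\eta/\sigma)\le e^{-d/8}$, which proves the claim. ∎

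All remaining impossibility results come from one lemma. Its proof is a Schur test.

**Lemma A.1.** *Let $(X,X')$ be an exchangeable pair in a finite set of inputs. Let $\chi$ map this set to $[-1,1]^d$. Suppose that, for some $\rho\in[0,1]$ and all $S\subseteq\{1,\dots,d\}$,*
$$\mathbb E\Big[\prod_{i\in S}\chi_i(X')\,\Big|\,X\Big]=\rho^{|S|}\prod_{i\in S}\chi_i(X).\tag{8}$$
*Let $Q$ certify $R$ at level $n$, let $z$ be a measurable map from outputs to $[-1,1]^d$, and let $\theta\in(0,1]$. Put*
$$E_x=\{y:\langle z(y),\chi(x)\rangle\ge\theta d\}.$$
*Call $(x,x')$ good if $\|x-x'\|\le R$ and $Q_{x'}(E_x\cap E_{x'})\ge3/4$. Then*
$$\mathbb P\big((X,X')\text{ is good}\big)\le n\exp\big(-(1-\rho)\theta^2d/8\big).$$

**Proof.** Let $q_x$ be densities with respect to a common measure. Define the overlap
$$o(x,x')=\int_{E_x\cap E_{x'}}\min(q_x,q_{x'}).$$

For a good pair, put $B=E_x\cap E_{x'}\cap\{q_{x'}>q_x\}$. Then $Q_x(B)\le o$ and $Q_{x'}(B)\ge3/4-o$. If $o\le1/n$, the complement of $B$ violates (1). So good pairs have $o>1/n$, and by Markov's inequality it suffices to bound $\mathbb Eo$.

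Put $t_i=\theta z_i(y)\chi_i(x)/4$ and $h_y(x)=\prod_i(1+t_i)>0$. We have
$$\min(q_x,q_{x'})\le\sqrt{q_xq_{x'}}\le\frac12\Big(q_x\frac{h_y(x')}{h_y(x)}+q_{x'}\frac{h_y(x)}{h_y(x')}\Big).$$
By exchangeability,
$$\mathbb Eo\le\mathbb E\int_{E_X}q_X(y)\,\frac{\mathbb E[h_y(X')\mid X]}{h_y(X)}.$$

Expanding the product and using (8), the ratio equals
$$\prod_i\frac{1+\rho t_i}{1+t_i}\le\exp\Big(-(1-\rho)\sum_i\frac{t_i}{1+t_i}\Big).$$
Since $|t_i|\le1/4$, we have $t_i/(1+t_i)\ge t_i-2t_i^2$. For $y\in E_X$, the sum is therefore at least $\theta^2d/4-\theta^2d/8=\theta^2d/8$. ∎

**Proof of Theorem 2.2, part 2.** Let $w$ be the largest even integer strictly below $\sqrt{m/(64\log 3n)}$. For small $c$ we have $w\ge102$.

*The features.* Put $\mathcal U=\{\pm1\}^m$. The inputs are the points of the discrete torus $\mathbb Z_w^{\mathcal U}$. The cycle $\mathbb Z_w$ embeds isometrically in the Hamming cube $\{0,1\}^{w/2}$, through the indicators of $w/2$ consecutive half-cycles. So the torus embeds in a Euclidean space with $\|x-x'\|^2$ equal to the graph distance.

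Define
$$s(x)=\sum_{u\in\mathcal U}x_uu\in\mathbb Z_w^m,\qquad\chi_i(x)=\cos\big(2\pi s_i(x)/w\big).$$
Then
$$|\chi_i(x)-\chi_i(x')|\le\min\{2,\,2\pi\|x-x'\|^2/w\}\le\sqrt{4\pi/w}\,\|x-x'\|.$$
Thus $F=\sqrt w\,\chi/4$ is a feature map.

*The random pair.* Let $X$ be uniform. Obtain $X'$ by adding a uniform sign to a uniformly chosen coordinate $u$. The pair is exchangeable and at distance 1. The increment of $s$ is uniform on $\{\pm1\}^m$ and independent of $X$. So (8) holds with $d=m$ and $\rho=\cos(2\pi/w)\le1-8/w^2$.

*Good pairs.* Suppose a scheme of noise level $\eta=\sqrt w/64$ certifies radius 1. Put $z=\operatorname{clip}(4Z/\sqrt w)$. Under $Q_{x'}$, Markov's inequality gives $\|z-\chi(x')\|\le\sqrt m/8$ with probability at least $3/4$.

If $\|\chi(x')\|^2\ge m/4$, then on this event
$$\langle z,\chi(x')\rangle\ge\|\chi(x')\|\big(\|\chi(x')\|-\sqrt m/8\big)\ge3m/16.$$
For a neighbor $x$, it follows that $\langle z,\chi(x)\rangle\ge3m/16-2\pi m/w\ge m/8$. Such a pair is good with $\theta=1/8$.

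Since $\|\chi\|^2\le m$ and $\mathbb E\|\chi(X')\|^2=m/2$, the condition on $x'$ holds with probability at least $1/3$. Lemma A.1 gives $1/3\le ne^{-m/(64w^2)}$, contrary to the choice of $w$.

So the ratio $R/\eta=64/\sqrt w\le C(\log n/m)^{1/4}$ is unattainable. ∎

For bounded dimension we apply Lemma A.1 on the cube $\{\pm1\}^d$, placed in the first $d$ coordinates of $\mathbb R^N$.

**Lemma A.2.** *Let $\gamma\in(0,1]$, and let $v$ be a measurable map from outputs to the unit ball of $\mathbb R^d$. Suppose that*
$$Q_x\big(\langle v,x\rangle\ge\gamma\sqrt d\big)\ge3/4$$
*for at least two fifths of the points $x\in\{\pm1\}^d$. Put $R^2=320\gamma^{-4}\log(6n)$. If $R^2\le\gamma^2d$, then $Q$ does not certify $R$ at level $n$.*

**Proof.** Suppose it does. Take $\chi(x)=x$, $\theta=\gamma^2/2$ and $z=\operatorname{clip}(2\gamma\sqrt d\,v)$. Since $|t-\operatorname{clip}(t)|\le t^2/4$, the inequality $\langle v,x'\rangle\ge\gamma\sqrt d$ implies $\langle z,x'\rangle\ge\gamma^2d$.

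On the cube, $\|x-x'\|_1=\|x-x'\|^2/2$. So if also $\|x-x'\|\le R$, then $\langle z,x\rangle\ge\gamma^2d-R^2/2\ge\theta d$.

Let $X$ be uniform, and flip each coordinate independently with probability $R^2/(20d)$ to get $X'$. Then (8) holds with $1-\rho=R^2/(10d)$. Also $\mathbb E\|X-X'\|^2=R^2/5$, so the pair is good with probability at least $2/5-1/5$. Lemma A.1 gives
$$\tfrac15\le ne^{-\gamma^4R^2/320}=\tfrac16,$$
a contradiction. ∎

Now let $d$ be a power of two, and let $\xi_1,\dots,\xi_d\in\{\pm1\}^d$ be the rows of a Hadamard matrix. On the cube, define
$$t_i(x)=\langle\xi_i,x\rangle/\sqrt d,\qquad\varphi_i(x)=\operatorname{clip}\big(10\,t_i(x)\big).$$
Then
$$|\varphi_i(x)-\varphi_i(x')|\le\min\{2,\,5\|x-x'\|^2/\sqrt d\}\le4d^{-1/4}\|x-x'\|.\tag{9}$$
Extend each $\varphi_i$ to $\mathbb R^N$ with this Lipschitz constant and with values in $[-1,1]$.

**Lemma A.3.** *Let $16\le n\le e^{cd}$. Suppose signs $s_1,\dots,s_d$ can be computed from the output so that $Q_x(s_i\ne\varphi_i(x))\le10^{-4}$ whenever $x\in\{\pm1\}^d$ and $|\varphi_i(x)|=1$. Then $Q$ does not certify radius $C\sqrt{\log n}$ at level $n$.*

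**Proof.** By orthogonality, $v=\frac1d\sum_is_i\xi_i$ is a unit vector, and $\frac1d\sum_it_i(x)^2=1$.

With probability at least $3/4$, at most $4\cdot10^{-4}d$ of the indices with $|t_i|\ge1/10$ receive the wrong sign. Applying Cauchy–Schwarz to those indices gives
$$\frac{\langle v,x\rangle}{\sqrt d}=\frac1d\sum_is_it_i\ge\frac1d\sum_i|t_i|-\frac2{10}-\frac4{100}.$$

The average $\frac1d\sum_i|t_i|$ is at most 1. For uniform $x$ its mean is at least $1/\sqrt2$, by the sharp Khinchin inequality (Szarek, 1976). So it is at least $1/2$ on more than two fifths of the cube. Apply Lemma A.2 with $\gamma=1/4$. ∎

**Proof of Theorem 2.3, part 2.** Round $d$ down to a power of two. By (9), the functions $F_i=d^{1/4}\varphi_i/4$ are 1-Lipschitz. Set any other features to zero. At noise level $\eta=d^{1/4}/400$, Chebyshev's inequality shows that $s_i=\operatorname{sign}Z_i$ satisfies the hypothesis of Lemma A.3. ∎

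### A.4 How Much of the Curse Remains?

**Proof of Theorem 4.2, part 1.** For $m$ scales, use Theorem 4.1 with $\varepsilon=0.1$. For $\|\delta\|\le R$ we have $\|\Sigma^{-1/2}\delta\|\le1$. Since $\Phi(\Phi^{-1}(15/16)-1.1)-0.1>1/2$, the scheme certifies $R$.

Given $\tilde\Sigma$, the variable $\langle v,Y-x\rangle$ is centered Gaussian with variance $v^\top\tilde\Sigma v$. The ratio $v^\top\tilde\Sigma v/v^\top\Sigma v$ is a convex combination of the variables $\tilde\sigma_i^2/\sigma_i^2$. So this ratio and its reciprocal both have expectation at most $C$. Markov's inequality gives (6) with an absolute slack.

For a general field, use $\mathcal N(x,\Sigma(x))$, which also satisfies (6) with an absolute slack. The eigenvalues $\lambda_j$ of $\Sigma(x_0)^{-1}\Sigma(x_1)$ obey $|\log\lambda_j|\le2rR\le1$. Hence
$$\mathrm{KL}\le\frac12+\frac12\sum_j(\lambda_j-1-\log\lambda_j)\le\frac12+2N(rR)^2\le\frac58<\frac14\log16.$$
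Apply (F1). ∎

Rescaling $\mathbb R^N$ preserves both $rR$ and (6). In the last two parts we may therefore take $R=C\sqrt{\log n}$. It then suffices to construct fields of semi-elasticity $C_\Lambda m^{-1/4}$ and $C_\Lambda N^{-1/2}$, respectively.

**Proof of Theorem 4.2, part 2.** Let $d$ be the largest power of two not exceeding $m$. For $i\le d$ put
$$\sigma_i(x)=\sigma_b(4\Lambda)^{\varphi_i(x)},\qquad\sigma_b\ge\max(2,4\Lambda R),$$
and give the remaining pixels the scale $\sigma_1$. Then $\Sigma\succeq R^2I$. By (9), the semi-elasticity is at most $4d^{-1/4}\log(4\Lambda)$.

Let $x$ be in the cube, and apply (6) to the $i$-th coordinate. Except with probability $10^{-4}$:

- if $\varphi_i(x)=1$, then $|Y_i|\ge4\sigma_b-1>\sigma_b$;
- if $\varphi_i(x)=-1$, then $|Y_i|\le\sigma_b/4+1<\sigma_b$.

So Lemma A.3 applies to $s_i=\operatorname{sign}(|Y_i|-\sigma_b)$. ∎

**Proof of Theorem 4.2, part 3.** Put $d=\lfloor N/2\rfloor$. This is large, because $16\le e^{cN}$.

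*A family of matrices.* Let $B(x)=\sum_{j\le d}x_jB_j$, where the $B_j$ are independent $d\times d$ matrices with independent standard Gaussian entries. With positive probability, both of the following hold:

- $\|B(x)\|_{\rm op}\le C_2\sqrt d\,\|x\|$ for all $x$, by the Gaussian tail bound and a union bound over $\frac16$-nets of three unit spheres;
- $\|B(x)\|_F^2\ge d^3/2$ on the cube, since this fails at a given point with probability at most $e^{-d^2/16}$.

Fix such matrices and define
$$A(x)=\frac1{C_2\sqrt d}\begin{pmatrix}0&B(x)\\B(x)^\top&0\end{pmatrix},$$
padded with zeros to size $N$. Then $A$ is linear and $\|A(x)\|_{\rm op}\le\|x\|$.

On the cube, the spectrum of $A(x)$ is symmetric, lies in $[-\sqrt d,\sqrt d]$, and has mean square at least $cd$. So at least $c_0N$ eigenvalues are at least $c_0\sqrt d$, for an absolute constant $c_0>0$.

*The field.* Let $\Pi$ be the projection onto the ball of radius $\sqrt d$ in $\mathbb R^d$. Choose $K=K(\Lambda)$ with $16\Lambda^4/c_0\le e^{c_0K/2}$, and put
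$$M(x)=KA(\Pi x)/\sqrt d,\qquad\Sigma(x)=\sigma_b^2e^{M(x)},$$
where $\sigma_b$ is large.

We have $\|M\|_{\rm op}\le K$. Therefore $e^M\succeq e^{-K}I$ and $\|e^{M'}-e^M\|_{\rm op}\le e^K\|M'-M\|_{\rm op}$. It follows that $\Sigma\succeq R^2I$, and that the semi-elasticity is at most $Ke^{2K}/\sqrt d$.

*One sample correlates with the input.* Fix $x$ in the cube and put $\zeta=Y-x$. Apply (6) to the eigenvectors of $\Sigma$. By Markov's inequality, the directions that fail carry at most half of $\operatorname{tr}\Sigma$, except with probability $2\cdot10^{-4}$. Outside that event,
$$\|\zeta\|^2\ge\operatorname{tr}\Sigma/(2\Lambda^2).$$

Next apply (6) to $\Sigma^{-1/2}\omega$, for an independent uniform unit vector $\omega$. For any fixed vector $u$, the Paley–Zygmund inequality gives $|\langle\omega,u\rangle|\ge\|u\|/\sqrt{2N}$ with probability at least $1/12$. Hence, except with probability $12\cdot10^{-4}$,
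$$\zeta^\top\Sigma^{-1}\zeta\le2\Lambda^2N.$$

For large $\sigma_b$, these two bounds imply
$$\|Y\|^2\ge\frac{\operatorname{tr}\Sigma}{4\Lambda^2},\qquad Y^\top\Sigma^{-1}Y\le4\Lambda^2N.$$
With $\hat y=Y/\|Y\|$, Jensen's inequality gives
$$e^{-\hat y^\top M\hat y}\le\hat y^\top e^{-M}\hat y\le\frac{16\Lambda^4N}{\operatorname{tr}e^M}\le\frac{16\Lambda^4}{c_0}e^{-c_0K}\le e^{-c_0K/2}.$$
Thus $\hat y^\top A(x)\hat y\ge c_0\sqrt d/2$ with probability above $3/4$.

The linear functional $x\mapsto\hat y^\top A(x)\hat y$ has norm at most 1. It therefore equals $\langle v(Y),x\rangle$ for some $v(Y)$ in the unit ball. Lemma A.2 with $\gamma=c_0/2$ completes the proof. ∎
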